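# Maximum likelihood on sieves inside the model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-optimal sieves of Wong and Shen (1995) consist of densities that need not belong to the model. We ask what maximum likelihood can achieve on subsets of the model. Suppose the bracketing Hellinger entropy is at most $h$, and let $h(\varepsilon_n)=n\varepsilon_n^2$. For each $L\ge n\varepsilon_n^2$ there is a finite subset on which the MLE converges at the rate $r$ defined by $\int_0^r(h\wedge L)^{1/2}=n^{1/2}r^2$, with a sub-Gaussian tail bound up to an additive term $4e^{-L}$. No Kullback–Leibler approximation is assumed. The smallest $L$ gives the rate $\varepsilon_n$, and $L=n$ gives the entropy integral rate of the unrestricted MLE. For every $h$ of polynomial growth we construct a model on which no subset improves this trade-off, for any $L\le n$, by more than constant factors. We also show that if a model has an integrable envelope and can be estimated at the rate $n^{-\beta}$, $0<\beta<1/2$, then maximum likelihood on a finite subset attains $n^{-\beta}(\log n)^{1/2}$. In general this logarithmic factor cannot be reduced.

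*Key words and phrases.* Sieve, Hellinger distance, bracketing entropy, entropy integral, exponential inequality.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations from a density $p$ in a class $\mathscr F$ of densities with respect to a $\sigma$-finite measure. Write $P_p$ for the law of the sample, $\ell_q=\prod_i q(Y_i)$ for the likelihood of $q$, and $d(p,q)=\|p^{1/2}-q^{1/2}\|_2$ for the Hellinger distance. The metric and bracketing entropies of $\mathscr F$ for $d$ are denoted by $H(u,\mathscr F)$ and $H_{[\,]}(u,\mathscr F)$.

Suppose $H_{[\,]}(u,\mathscr F)\le h(u)$. Wong and Shen (1995), cited below as WS, showed that the MLE converges at the rate determined, up to constants, by

$$\int_{\varepsilon^2}^{\varepsilon}h^{1/2}(u)\,du\le n^{1/2}\varepsilon^2. \tag{1.1}$$

For large classes this is slower than the rate $\varepsilon_n$ of Le Cam (1973) and Birgé (1983), given by

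$$h(\varepsilon_n)=n\varepsilon_n^2, \tag{1.2}$$

and the loss can be real [Birgé and Massart (1993)]. WS recover $\varepsilon_n$ by maximizing the likelihood over normalized upper brackets (their Example 4). Under a metric entropy bound and an envelope condition, they nearly recover it by maximizing over smoothed net points (their Theorem 6).

Both constructions may leave the model. The original method of Grenander (1981), by contrast, repairs maximum likelihood by discarding parameter values. We ask whether discarding is enough.

Call a nonrandom nonempty set $S\subset\mathscr F$, which may depend on $n$, an *inner sieve*. Put $\ell_S=\sup_{q\in S}\ell_q$. An *MLE over $S$* is any estimator $\hat p\in S$ with $\ell_{\hat p}\ge\ell_S/2$. Our upper and lower bounds apply to all such estimators. The following simple bound shows what is needed.

**Lemma 1.** *If $S$ is finite and $\hat p$ is an MLE over $S$, then for every density $p$ and every $\varepsilon>0$,*

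$$P_p\big(d(\hat p,p)\ge\varepsilon\big)\le 2|S|e^{-n\varepsilon^2/2}+P_p(\ell_S<\ell_p/2).$$

*Proof.* As in Lemma 1 of WS, Markov's inequality for $(\ell_q/\ell_p)^{1/2}$ gives

$$P_p(\ell_q\ge e^{-x}\ell_p)\le\exp\{(x-nd^2(p,q))/2\},\qquad x\in\mathbb R. \tag{1.3}$$

If $\ell_S\ge\ell_p/2$, then $\ell_{\hat p}\ge\ell_p/4$. Sum (1.3), with $x=\log4$, over the $q\in S$ with $d(p,q)\ge\varepsilon$. □

The difficulty lies in the last term. A member of $\mathscr F$ at distance $\varepsilon$ from $p$ may vanish on a set containing about $n\varepsilon^2$ observations. So a net, or a set with one member from each bracket, may have likelihood zero.

The existing rate theorems exclude this by requiring one fixed member of the sieve to approximate $p$ in a Kullback–Leibler or stronger sense. See Theorem 4 of WS, Birgé and Massart (1998) and, for a recent weakening of the condition, Kaji (2026, Theorem 8). Inside a model there may be no such approximations at all.

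In Section 2 we let the approximating member depend on the sample. We determine, up to a factor depending only on the error probability, the size of the smallest subset whose maximal likelihood keeps up with the true likelihood.

In Section 3 this is applied to rates. For $L\ge n\varepsilon_n^2$, define $r_n(L)$ as the positive solution of

$$\int_0^{r}\big(h(u)\wedge L\big)^{1/2}du=n^{1/2}r^2. \tag{1.4}$$

We construct an inner sieve with rate $r_n(L)$ whose tail bound is sub-Gaussian up to the term $4e^{-L}$. At $L=n\varepsilon_n^2$, equation (1.4) reduces to (1.2), so the Le Cam–Birgé rate is always attainable inside a model with bracketing entropy at most $h$. At $L=n$ it is equivalent to (1.1). Section 4 gives examples.

In Section 5 we show that the whole curve $r_n(L)$ is sharp in the worst case, for every $h$ of polynomial growth. On the model constructed there, an inner sieve whose probability of gross error is $e^{-cn}$ cannot improve on (1.1). Sieves outside the model face no such trade-off, and neither does penalized likelihood inside the model. Thus (1.1) and (1.2) are the two ends of one exact relation between accuracy and confidence.

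In Section 6 we replace bracketing by an envelope condition. The rate in Theorem 6 of WS is then attainable inside the model. Moreover, inner sieves come within a factor $(\log n)^{1/2}$ of any estimator with rate $n^{-\beta}$, $0<\beta<1/2$, and this factor is exact in the worst case.

Other procedures are known to attain entropy rates with values in the model, but they do not maximize a single likelihood. They include the testing estimators of Le Cam and Birgé, the $\rho$-estimators of Baraud, Birgé and Sart (2017), and the multistage likelihood selection of Shrotriya and Neykov (2022) for bounded convex classes.

Our selection argument is a quantitative form of the exhaustion used by Halmos and Savage (1949); see also Klein and Schachermayer (1996). It is close in spirit to channel resolvability [Han and Verdú (1993)]. Mixtures over a covering are used as in Yang and Barron (1999). We make no claim that the sieves can be computed efficiently.

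## 2. A lower bound for the likelihood ratio surface

In this section likelihoods are regarded as functions on the space of samples, and integrals are with respect to the product measure. For $0<\eta<1$, let

$$\mathcal A(\eta)=\inf\Big\{\int G:\ G\ge0,\ \sup_{p\in\mathscr F}\int(\ell_p-G)_+\le\eta\Big\}.$$

The quantity $\log\mathcal A(\eta)$ is a smoothed version of the minimax regret of Shtarkov (1987). Let $\mathcal N(\eta)$ be the smallest cardinality of a finite $S\subset\mathscr F$ such that

$$\sup_{p\in\mathscr F}\int(\ell_p-\ell_S)_+\le\eta,$$

with $\mathcal N(\eta)=\infty$ if there is none.

**Theorem 1.** *For every class $\mathscr F$ and $0<\eta<1/2$,*

$$\mathcal A(2\eta)\le\mathcal N(2\eta)\le\mathcal A(\eta)/\eta .$$

*In particular, if $\mathcal A(\eta)<\infty$, there is an inner sieve $S$ with $|S|\le\mathcal A(\eta)/\eta$ and*

$$\sup_{p\in\mathscr F}P_p(\ell_S<\ell_p/2)\le4\eta. \tag{2.1}$$

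*Proof.* For the first inequality take $G=\ell_S$, whose integral is at most $|S|$.

For the second, let $G$ be integrable and admissible in the definition of $\mathcal A(\eta)$. Start with $S=\varnothing$ and $\ell_S=0$. As long as some $p\in\mathscr F$ satisfies

$$\int\big((\ell_p\wedge G)-\ell_S\big)_+>\eta,$$

add such a $p$ to $S$. Each addition increases $\int(\ell_S\wedge G)$ by more than $\eta$. Hence the process stops with $|S|\le\eta^{-1}\int G$. At that point, for every $p\in\mathscr F$,

$$\int(\ell_p-\ell_S)_+\le\int(\ell_p-G)_++\int\big((\ell_p\wedge G)-\ell_S\big)_+\le2\eta.$$

Since $2\eta<1$, the set $S$ is nonempty. Taking the infimum over $G$ proves the second inequality. Finally, $\ell_p\le2(\ell_p-\ell_S)$ on $\{\ell_S<\ell_p/2\}$, which gives (2.1). □

To bound $\mathcal A(\eta)$ we use the discrepancies of WS,

$$\rho_\alpha(p,q)=\alpha^{-1}\Big(\int p\,(p/q)^\alpha-1\Big),\qquad 0<\alpha\le1.$$

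They dominate the Kullback–Leibler number $\mathrm{KL}(p,q)$, and $\rho_1$ is the $\chi^2$ divergence. By Markov's inequality,

$$P_p(\ell_p>e^T\ell_q)\le\exp\{\alpha(n\rho_\alpha(p,q)-T)\}. \tag{2.2}$$

**Corollary 1.** *Let $q_1,\dots,q_N$ be densities, not necessarily in $\mathscr F$, such that $\min_j\rho_\alpha(p,q_j)\le\delta$ for all $p\in\mathscr F$. For every $t\ge1$ there is an inner sieve $S$ with*

$$\log|S|\le\log N+n\delta+t/\alpha+t,\qquad \sup_{p\in\mathscr F}P_p(\ell_S<\ell_p/2)\le4e^{-t}.$$

*Proof.* Put $T=n\delta+t/\alpha$ and $G=e^T\sum_j\ell_{q_j}$. By (2.2), $\int(\ell_p-G)_+\le P_p(\ell_p>G)\le e^{-t}$. Apply Theorem 1 with $\eta=e^{-t}$. □

The densities $q_j$ serve only to count the steps of the selection. They are not put into the sieve.

## 3. Convergence rates of inner sieve MLEs

Let $h\ge1$ be continuous and nonincreasing on $(0,1]$, and set $h(u)=h(1)$ for $u>1$. Assume $n\ge h(1)$. Then the solution of (1.2) satisfies $\varepsilon_n\le1$ and $n\varepsilon_n^2\ge1$.

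Write $J_L(r)$ for the left side of (1.4). Since $J_L(r)/r$ is nonincreasing, $r_n(L)$ is well defined. It is nondecreasing in $L$, and

$$r_n(n\varepsilon_n^2)=\varepsilon_n,\qquad r_n(n)\le1,\qquad r_n(AL)\le A^{1/2}r_n(L)\quad(A\ge1).$$

If $\bar\varepsilon_n$ is the smallest $\varepsilon\in(0,1]$ satisfying (1.1), then

$$\bar\varepsilon_n\le r_n(n)\le2\bar\varepsilon_n .$$

Indeed, if $r=r_n(n)<1$, then (1.4) forces $h(r^2)\le n$, so $r$ satisfies (1.1). Conversely, $J_n(2\bar\varepsilon_n)\le2J_n(\bar\varepsilon_n)\le4n^{1/2}\bar\varepsilon_n^{\,2}$.

The next lemma is the calculation in Example 4 of WS.

**Lemma 2.** *Let $[f^-,f^+]$ be a bracket of Hellinger size at most $u\le1$, and let $q=f^+/\int f^+$. Every density $p$ in the bracket satisfies $\rho_1(p,q)\le36u^2$.*

*Proof.* We have $\|(f^+)^{1/2}-p^{1/2}\|_2\le u$, so $1\le\|(f^+)^{1/2}\|_2\le1+u$. Hence $d(p,q)\le2u$ and $(p/q)^{1/2}\le2$. Therefore

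$$\rho_1(p,q)=\int(p^{1/2}-q^{1/2})^2\big(1+(p/q)^{1/2}\big)^2\le36u^2. \qquad □$$

We also use Theorem 1 of WS. It provides absolute constants $c_1\ge c_2>0$ and $c_4>0$ such that, for any density $p$ and any class $S$, the condition

$$\int_{\varepsilon^2/2^8}^{\sqrt2\,\varepsilon}H_{[\,]}^{1/2}(u/10,S)\,du\le c_4n^{1/2}\varepsilon^2 \tag{3.1}$$

implies

$$P_p^*\Big(\sup_{q\in S,\ d(p,q)\ge\varepsilon}\ell_q/\ell_p\ge e^{-c_1n\varepsilon^2}\Big)\le4e^{-c_2n\varepsilon^2}. \tag{3.2}$$

**Theorem 2.** *Suppose $H_{[\,]}(u,\mathscr F)\le h(u)$ for $0<u\le1$. For every $L\ge n\varepsilon_n^2$ there is an inner sieve $S_L$ with $\log|S_L|\le39L$ such that every MLE over $S_L$ satisfies*

$$\sup_{p\in\mathscr F}P_p\big(d(\hat p,p)\ge\varepsilon\big)\le4e^{-c_2n\varepsilon^2}+4e^{-L}\qquad\text{for all }\varepsilon\ge C_1r_n(L).$$

*Here $C_1$ is an absolute constant.*

*Proof.* Take an $\varepsilon_n$-bracketing of $\mathscr F$ with at most $\exp(n\varepsilon_n^2)$ brackets. By Lemma 2, Corollary 1 applies with $\alpha=1$, $\delta=36\varepsilon_n^2$ and $t=L$. It gives $S_L\subset\mathscr F$ with

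$$\log|S_L|\le39L,\qquad\sup_{p\in\mathscr F}P_p(\ell_{S_L}<\ell_p/2)\le4e^{-L}. \tag{3.3}$$

Since $S_L$ is both finite and a subset of $\mathscr F$,

$$H_{[\,]}(u,S_L)\le39\,(h(u)\wedge L).$$

For $\varepsilon\ge r_n(L)$, the left side of (3.1) is therefore at most

$$10\sqrt{39}\,J_L(\varepsilon)\le63\,n^{1/2}r_n(L)\,\varepsilon.$$

Thus (3.1) holds for $\varepsilon\ge C_1r_n(L)$, where $C_1=\max(1,63/c_4)$.

We may assume $e^{-c_1n\varepsilon^2}\le1/4$, since otherwise the asserted bound exceeds 1. Outside the event in (3.3) we have $\ell_{\hat p}\ge\ell_p/4$, and (3.2) completes the proof. □

The same method applies to classes of infinite entropy. Whenever Theorem 4(i) of WS gives a rate for some sieve, uniformly over $\mathscr F$ and for a fixed $\alpha$, the next result gives that rate for an inner sieve.

**Corollary 2.** *Let $0<\varepsilon\le1$ and $n\varepsilon^2\ge2$. Let $\mathscr G$ be any class of densities with $H_{[\,]}(\varepsilon,\mathscr G)\le n\varepsilon^2$. Suppose that for each $p\in\mathscr F$ some $q\in\mathscr G$ has $\rho_\alpha(p,q)\le\varepsilon^2$. Then there is a finite inner sieve on which every MLE satisfies*

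$$\sup_{p\in\mathscr F}P_p\big(d(\hat p,p)\ge10\,\alpha^{-1/2}\varepsilon\big)\le10e^{-n\varepsilon^2}.$$

*Proof.* Put $t=n\varepsilon^2$, $T_1=t+t/\alpha$ and $T_2=T_1+37t$. Let the $q_j$ be the normalized upper brackets of $\mathscr G$. Given $p$, choose $q$ as in the hypothesis, and choose $j$ so that the $j$th bracket contains $q$. By a change of measure, (2.2) and Lemma 2,

$$P_p(\ell_p>e^{T_1+T_2}\ell_{q_j})\le P_p(\ell_p>e^{T_1}\ell_q)+e^{T_1}P_q(\ell_q>e^{T_2}\ell_{q_j})\le2e^{-t}.$$

Apply Theorem 1 with $G=e^{T_1+T_2}\sum_j\ell_{q_j}$ and $\eta=2e^{-t}$. The resulting sieve has $\log|S|\le43t/\alpha$, and Lemma 1 gives the result. □

The term $e^{-L}$ in Theorem 2 disappears if the sieves $S_L$ are combined through a penalty. The argument is that of Barron and Cover (1991).

**Corollary 3.** *Under the hypothesis of Theorem 2, let $S$ be the union of the $S_k$ over the integers $k\in[n\varepsilon_n^2,n]$. Let $\tilde p$ maximize $\log\ell_q-80\min\{k:q\in S_k\}$ over $S$. Then*

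$$\sup_{p\in\mathscr F}P_p\big(d(\tilde p,p)\ge\varepsilon\big)\le12e^{-n\varepsilon^2/160}\qquad\text{for all }\varepsilon\ge18\varepsilon_n.$$

*Proof.* We may assume $\varepsilon\le\sqrt2$. Then $k=\lfloor n\varepsilon^2/160\rfloor$ lies in $[n\varepsilon_n^2,n]$. By (3.3), with probability at least $1-4e^{-k}$ the maximum of the criterion is at least $\log\ell_p-80k-\log2$. By (1.3), the probability that some $q$ with $d(p,q)\ge\varepsilon$ reaches this value is at most

$$\sum_{j\ge1}e^{39j}\sqrt2\,\exp\{-40j+40k-n\varepsilon^2/2\}\le e^{-n\varepsilon^2/4}.$$

Add the two probabilities. □

## 4. Some examples

**Example 1** (Power entropies). Let $h(u)=u^{-\gamma}$ and $n^{\gamma/(2+\gamma)}\le L\le n$. Evaluating (1.4) gives

$$r_n(L)^2\asymp\begin{cases}n^{-2/(2+\gamma)},&\gamma<2,\\[2pt] n^{-1/2}\big(1+\log(L/n^{1/2})\big),&\gamma=2,\\[2pt] n^{-1/2}L^{1/2-1/\gamma},&\gamma>2.\end{cases}$$

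For $\gamma>2$ the rate moves from $n^{-1/(2+\gamma)}$ to $n^{-1/(2\gamma)}$ as $L$ increases. With the smallest $L$, the term $4e^{-L}$ is negligible compared with $\varepsilon_n^2$, so Theorem 2 also gives $\sup_pE_p\,d^2(\hat p,p)=O(\varepsilon_n^2)$.

**Example 2** (Regression with bounded errors). Let $X$ be uniform on $[0,1]^D$ and $Y=f(X)+Z$. Here $f$ lies in a Hölder ball of smoothness $s<D/2$, and $Z$ is independent of $X$ with density $\cos^2(\pi z/2)$ on $[-1,1]$.

The square root of the error density is Lipschitz. A sup-norm ball of radius $\delta\le1$ for $f$ therefore gives a Hellinger bracket of size at most $2\pi\delta$. By Kolmogorov and Tihomirov (1959), $H_{[\,]}(u,\mathscr F)\le Cu^{-D/s}$. The rate given by (1.1) for the unrestricted MLE is $n^{-s/(2D)}$.

Neither of two distinct members has its support contained in that of the other, so their Kullback–Leibler number is infinite. The approximation error of an inner sieve is thus infinite at every density it omits. Nevertheless, Theorem 2 provides a finite set of regression functions in the Hölder ball on which ordinary maximum likelihood has the usual rate $n^{-s/(2s+D)}$.

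## 5. The price of confidence

Call $h$ *regular* if it is continuous and strictly decreasing on $(0,1]$, if $h(1)=1$, and if there are constants $1<a_1\le a_2$ with

$$a_1\le h(u/2)/h(u)\le a_2,\qquad0<u\le1.$$

This is our meaning of polynomial growth. It implies that $n\varepsilon_n^2$ grows at least like a positive power of $n$. In Theorems 3 and 5 and their proofs, $c$ and $C$ denote positive constants depending only on $h$.

**Theorem 3.** *Let $h$ be regular. There is a countable class $\mathscr F$ with $H_{[\,]}(u,\mathscr F)\le Ch(u)$, $0<u\le1$, such that the following holds for all large $n$ and all $L\in[n\varepsilon_n^2,n]$. If $S$ is any inner sieve and $\hat p$ is an MLE over $S$ with*

$$\sup_{p\in\mathscr F}P_p\big(d(\hat p,p)\ge1/4\big)\le e^{-L}, \tag{5.1}$$

*then for some $p\in\mathscr F$,*

$$P_p\big(d(\hat p,p)\ge c\,r_n(L)\big)\ge1-\exp\{-c\,n\,r_n(L)^2\}.$$

The proof has two parts. Rare observations force a reliable sieve to contain $e^{cL}$ prescribed densities, and these densities then overfit ordinary samples. The second part adapts the idea behind the lower bound of Birgé and Massart (1993).

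*Proof.* Define $u_k$ by $h(u_k)=2^k$, $k\ge0$. Regularity gives

$$u_{k+1}\ge cu_k,\qquad\sum_{l\ge k}u_l\le Cu_k. \tag{5.2}$$

**The class.** A dyadic subinterval $I$ of $[0,1)$ has *level* $k$ if its length is $2^{-k}$. Let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere.

A *pattern of depth* $K$ is an assignment $\xi$ of values $\xi_I\in\{-1,0,1\}$ to the intervals of levels $0,\dots,K$. There are at most $\exp(2.2\cdot2^K)$ of them. Put

$$g_\xi=\prod_{k=0}^K\Big(1+\lambda u_k\sum_{I\text{ of level }k}\xi_I\psi_I\Big).$$

The constant $\lambda>0$ will be fixed below, and satisfies $\lambda\sum_ku_k\le1/2$. Then $g_\xi$ is a probability density on $[0,1)$ with values in $[1/2,2]$.

The sample space consists of $[0,1)$ with Lebesgue measure, an atom $*$, and one atom $z_\xi$ for each pattern of each depth. Let $\tau_K=\exp(-4\cdot2^K)$. The sum of $\tau_K$ over all patterns of all depths $K$ is less than $1/4$. The class $\mathscr F$ has three kinds of members, each placing its remaining mass at $*$:

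- $p_\xi$ has density $g_\xi/2$ on $[0,1)$ and mass $\tau_K$ at $z_\xi$, where $K$ is the depth of $\xi$.
- $s_j$, $j\ge3$, has constant density $1/2+2^{-j}$ on $[0,1)$.
- $p_*$ has constant density $1/4$ on $[0,1)$ and mass $\tau_K$ at every $z_\xi$ of depth $K$, for all $K$.

The distance $d$ dominates the difference between the probabilities of $[0,1)$. Hence $p_*$ is at distance at least $1/4$ from every other member, and $s_j$ is at distance at least $2^{-j-1}$ from every other member.

To bound the entropy, fix $K$. Give separate brackets to $p_*$, to the $p_\xi$ of depth at most $K$, and to the $s_j$ with $2^{-j}>u_K$. The remaining $s_j$ lie in one bracket of size $Cu_K$.

Group the deeper $p_\xi$ by their restriction $\xi'$ to levels at most $K$. Within a group, $|\log(g_\xi/g_{\xi'})|\le Cu_K$. The deeper atoms have total mass at most $2\exp(-2^K)\le Cu_K^2$, and the mass at $*$ lies in $[1/2-\tau_K,1/2]$. Each group therefore lies in a bracket of size $Cu_K$. It follows that $H_{[\,]}(Cu_K,\mathscr F)\le C2^K$, and regularity gives the asserted entropy bound.

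**What the sieve must contain.** Choose $K$ with $L/16<2^K\le L/8$, so that

$$e^{-L/2}\le\tau_K\le e^{-L/4}.$$

Condition (5.1) at $p=p_*$ shows that $p_*\in S$. Suppose that $p_\xi\notin S$ for some $\xi$ of depth $K$. On the event $Y_1=z_\xi$, the only member of $S$ with positive likelihood is $p_*$, so $\hat p=p_*$. Under $p_\xi$ this event has probability $\tau_K>e^{-L}$, contradicting (5.1). Thus $S$ contains every $p_\xi$ of depth $K$.

**Overfitting.** Write $r=r_n(L)$, so that $\varepsilon_n\le r\le1$. Choose $k_0$ with

$$n\varepsilon_n^2/16<2^{k_0}\le n\varepsilon_n^2/8.$$

Then $k_0\le K$, and $u_{k_0}\le C\varepsilon_n\le Cr$ by (5.2). All sums over $k$ below run from $k_0$ to $K$. Splitting the integral (1.4) at the points $u_k$ gives

$$n^{1/2}r^2\le J_L(u_{k_0})+r2^{k_0/2}\le4\sum_ku_k2^{k/2}+\tfrac12n^{1/2}r^2.$$

Hence

$$\sum_ku_k2^{k/2}\ge n^{1/2}r^2/8. \tag{5.3}$$

Let the true density be $s_j$, where $t=2^{-j}\in(\theta r/2,\theta r]$ and $\theta\le1/8$ will be fixed below. Put $Z_I=\sum_i\psi_I(Y_i)$. Let $\xi$ be the pattern of depth $K$ with $\xi_I=\operatorname{sign}Z_I$ at levels $k_0,\dots,K$ and $\xi_I=0$ at lower levels.

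Let $\zeta=-\log(1+2t)$ on $[0,1)$ and $\zeta(*)=-\log(1-2t)$. For large $n$ we have $n\tau_K\le1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\log\frac{\ell_{p_\xi}}{\ell_{s_j}}\ge W-n\lambda^2\sum_ku_k^2-4, \tag{5.4}$$

where

$$W=\lambda\sum_ku_k\sum_{I\text{ of level }k}|Z_I|+\sum_i\zeta(Y_i).$$

If $I$ has level $k\le K$, its probability $\pi$ satisfies $n\pi\ge n2^{-k-1}\ge1$. We have $EZ_I^2=n\pi$ and $EZ_I^4\le4(n\pi)^2$. Hölder's inequality then gives $E|Z_I|\ge(n\pi)^{1/2}/2$.

Also, $-E\zeta(Y_1)$ is the Kullback–Leibler number between Bernoulli laws with parameters $1/2+t$ and $1/2$, which is at most $4t^2$. Together with (5.3) and (5.2), this yields

$$EW\ge(\lambda/24-4\theta^2)\,nr^2,\qquad n\lambda^2\sum_ku_k^2\le C\lambda^2nr^2,$$

where $C$ does not depend on $\lambda$. Fix $\lambda$ with $C\lambda\le1/96$, and then $\theta$ with $4\theta^2\le\lambda/96$.

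Changing one observation changes $W$ by at most $2\lambda\sum_ku_k+6t\le Cr$. By the bounded differences inequality [McDiarmid (1989)],

$$W\ge EW-\lambda nr^2/96$$

with probability at least $1-e^{-cnr^2}$. On this event the right side of (5.4) is at least $\lambda nr^2/96-4$, which exceeds $\log2$ for large $n$. Since $p_\xi\in S$, it follows that $\hat p\ne s_j$. Consequently $d(\hat p,s_j)\ge t/2\ge\theta r/4$. □

**Remarks.** (i) Theorems 2 and 3 match, because constant factors in $h$ or $L$ change $r_n(L)$ only by constant factors. Among inner sieves satisfying (5.1), the best worst-case rate is therefore of order $r_n(L)$, for $n\varepsilon_n^2\le L\le cn$.

(ii) On this class, an inner sieve with probability of gross error at most $e^{-cn}$ is no faster than (1.1). In contrast, the normalized upper brackets of WS satisfy $P_p(d(\hat p,p)\ge\varepsilon)\le Ce^{-cn\varepsilon^2}$ for all $\varepsilon\ge C\varepsilon_n$, by their Theorem 3. So does the penalized estimator of Corollary 3, which stays in the model.

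(iii) Theorem 3 is a worst-case statement, and its construction uses densities with different supports. If likelihood ratios within $\mathscr F$ are uniformly bounded, an ordinary net has no such trade-off.

## 6. Upper and lower bounds under an envelope condition

We now drop bracketing. The first step is a variant of the smoothing used in Theorem 6 of WS.

**Lemma 3.** *Let $0<u\le2$. Let $B$ be a nonempty set of densities within distance $u$ of a density $s$, all bounded by a function $F$ with $\int F\le M$. Put $\Lambda=\log(12M/u^2)$. There is a density $q$ such that*

$$\mathrm{KL}(p,q)\le\rho_{1/\Lambda}(p,q)\le27\Lambda u^2\qquad\text{for all }p\in B.$$

*Proof.* Since $M\ge1$, we have $\Lambda>1$. Put $\alpha=1/\Lambda$ and

$$q=(1-u^2/4)\,s+(u^2/4)\,F\Big/\!\int F.$$

Then $p/q\le e^\Lambda$. Also $d^2(s,q)\le\|s-q\|_1\le u^2/2$, so $d^2(p,q)\le3u^2$.

Let $\varphi(x)=x^{1+\alpha}-1-(1+\alpha)(x-1)$. For $0\le x\le4$, the bound $x^\alpha\le1+\alpha(x-1)$ gives

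$$\varphi(x)\le\alpha(x-1)^2\le9(x^{1/2}-1)^2.$$

For $4\le x\le e^\Lambda$ we have $\varphi(x)\le(e-1)x\le8(x^{1/2}-1)^2$. Hence

$$\alpha\rho_\alpha(p,q)=\int q\,\varphi(p/q)\le27u^2. \qquad □$$

**Theorem 4.** *Let $n^{-1/2}\le u\le1$. Suppose $\mathscr F$ is a union of $N$ sets, each satisfying the hypotheses of Lemma 3 with the same $u$ and $M$. Then there is a finite inner sieve on which every MLE satisfies*

$$\sup_{p\in\mathscr F}P_p\Big(d^2(\hat p,p)\ge\frac{2\log N}{n}+60u^2\log\frac{12M}{u^2}\Big)\le6e^{-nu^2}.$$

*Proof.* Apply Corollary 1 with $\alpha=1/\Lambda$, $\delta=27\Lambda u^2$ and $t=nu^2$. It gives $\log|S|\le\log N+29\Lambda nu^2$. Now use Lemma 1. □

When $\log N=nu^2$, the hypothesis is that of Theorem 6 of WS, and so is the rate $u(\log(1/u))^{1/2}$.

We say that $\mathscr F$ has an *integrable envelope* if a single integrable function bounds all its members. For such classes an inner sieve can be compared with an arbitrary estimator.

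**Corollary 4.** *Suppose $\mathscr F$ has an integrable envelope, and let $0<\beta<1/2$. Suppose that some estimators $T_n$ satisfy, for a constant $A$ and all large $n$,*

$$\sup_{p\in\mathscr F}P_p\big(d(T_n,p)>An^{-\beta}\big)\le1/4.$$

*Then there are a constant $C$ and finite inner sieves on which, for $n\ge2$, every MLE satisfies*

$$\sup_{p\in\mathscr F}P_p\big(d(\hat p,p)\ge Cn^{-\beta}(\log n)^{1/2}\big)\le6\exp(-n^{1-2\beta}).$$

*Proof.* We use Fano's inequality, as in Theorem 7 of WS. Put $\gamma=1/\beta-2>0$ and let $0<u\le1$. Consider $N$ members of $\mathscr F$ that are $u$-separated and lie within $2u$ of a common member.

For some sample size $k\le Cu^{-1/\beta}$, the estimator $T_k$ is within $u/3$ of the truth with probability at least $3/4$. It then identifies the true one of these $N$ members. By Lemma 3, each observation carries mutual information at most $Cu^2\log(e/u)$. Fano's inequality gives

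$$\log N\le Cu^{-\gamma}\log(e/u).$$

So the part of $\mathscr F$ within $2u$ of a member can be covered by $\exp\{Cu^{-\gamma}\log(e/u)\}$ balls of radius $u$ centered in $\mathscr F$. Iterating over dyadic radii, starting from radius 2, we get $H(u,\mathscr F)\le Cu^{-\gamma}\log(e/u)$. Apply Theorem 4 with $u=n^{-\beta}$. □

For regular $h$, define $v_n\in(0,1]$ by

$$h(v_n)=nv_n^2\log(e/v_n).$$

Then $v_n\to0$ and $nv_n^2\to\infty$. If $\mathscr F$ has an integrable envelope and $H(u,\mathscr F)\le Ch(u)$, Theorem 4 with $u=v_n$ gives the rate $v_n(\log(e/v_n))^{1/2}$. The last theorem shows that this cannot be improved, even by a sieve of infinite size and with no demand for high confidence.

**Theorem 5.** *Let $h$ be regular. There is a countable class $\mathscr F$ with an integrable envelope and $H(u,\mathscr F)\le Ch(u)$, $0<u\le1$, such that the following hold for all large $n$.*

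(i) *Some estimator $T_n$ satisfies $\sup_{p\in\mathscr F}P_p(d(T_n,p)>Cv_n)\le1/4$.*

(ii) *For every inner sieve $S$ and every MLE $\hat p$ over $S$,*

$$\sup_{p\in\mathscr F}P_p\Big(d(\hat p,p)\ge c\,v_n\big(\log(e/v_n)\big)^{1/2}\Big)\ge1/3.$$

*Proof.* **The class.** For $k\ge2$ put

$$w_k=4^{-k},\qquad N_k=\lceil h(2^{-k})/k\rceil,\qquad t_k=\theta\,2^{-k}k^{1/2},$$

where $\theta\le1/4$ is a small absolute constant. The sample space, with counting measure, is the disjoint union of $\{0,1\}$ and sets $U_k$ of cardinality $2^kN_k$. For each $k$ the class has the following members, said to have *index* $k$. Each places its remaining mass at $0$.

- For each $B\subset U_k$ with $|B|=N_k$, the density $p_B$ spreads mass $w_k$ uniformly on $B$ and has mass $1/2$ at $1$.
- The density $s_k$ spreads mass $w_k/8$ uniformly on $U_k$ and has mass $1/2+t_k$ at $1$.

The envelope has mass $2^{-k}$ on $U_k$, so it is integrable. Comparing masses at $1$ shows that $s_k$ is at distance at least $t_k/3$ from every other member.

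The $p_B$ of index greater than $k$ and the $s_l$ with $l>2k$ all lie within $C2^{-k}$ of the uniform law on $\{0,1\}$. There are at most $(e2^l)^{N_l}$ densities $p_B$ of index $l$. The logarithm of the number of remaining members is therefore at most $C(h(2^{-k})+k)\le Ch(2^{-k})$. This proves the entropy bound.

Given $n$, choose $k$ with $v_n/4<2^{-k}\le v_n/2$, and put $m=nw_k$. Then

$$\log(e/v_n)\le k\le2\log(e/v_n).$$

By the definition of $v_n$ and regularity,

$$m\to\infty,\qquad m\le N_k,\qquad\max_{l\le k}N_l\le Cnv_n^2,\qquad t_k\ge c\,v_n(\log(e/v_n))^{1/2}. \tag{6.1}$$

**Proof of (i).** Let $e_n$ be the empirical distribution. Set $T_n=s_l$ if the sample meets $U_l$ for some $l\le k$ and $e_n(1)>1/2+t_l/2$. Otherwise set $T_n=e_n$.

For $l\le k$ we have $nw_l\ge m$ and $nt_l^2\ge\theta^2m$. Hence, with probability tending to 1 uniformly over $\mathscr F$, the estimator equals $p$ when $p\in\{s_2,\dots,s_k\}$ and equals $e_n$ for every other $p$. For those other $p$, (6.1) gives

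$$E_p\,d^2(e_n,p)\le\sum_y\min\{1/n,\,2p(y)\}\le\frac{2+\max_{l\le k}N_l}{n}+2w_k\le Cv_n^2.$$

Markov's inequality proves (i).

**Proof of (ii).** If $s_k\notin S$, the error under $s_k$ is always at least $t_k/3$. So assume $s_k\in S$.

Call a subset of $U_k$ *covered* if it is contained in some $B\subset U_k$ with $p_B\in S$. Let $\pi(i)$ be the fraction of $i$-element subsets of $U_k$ that are covered. Subsets of covered sets are covered, so $\pi$ is nonincreasing. Let $V$ be the set of points of $U_k$ that occur in the sample, and put $i_0=\lfloor m/4\rfloor$.

*Case 1: $\pi(i_0)\le1/2$.* Draw $B\subset U_k$ uniformly among the sets of size $N_k$, and sample from $p_B$. Given its cardinality, $V$ is uniformly distributed.

Given $B$, the variable $|V|$ is a sum of negatively correlated indicators. Its mean is at most $m$, and at least $N_k(1-e^{-m/N_k})\ge m/2$. By Chebyshev's inequality, $|V|\ge i_0$ with probability tending to 1.

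Thus, with probability at least $1/2-o(1)$, the set $V$ is nonempty and not covered. On this event $s_k$ is the only member of $S$ with positive likelihood. Hence $\hat p=s_k$ and $d(\hat p,p_B)\ge t_k$. The same probability bound holds for at least one fixed $B$.

*Case 2: $\pi(i_0)>1/2$.* Sample from $s_k$. The number of observations in $U_k$ is binomial with mean $m/8$, so it lies in $[m/16,i_0]$ with probability tending to 1. Again $V$ is uniformly distributed given its cardinality. With probability at least $1/2-o(1)$, therefore, $V\subset B$ for some $p_B\in S$.

Each observation in $U_k$ then contributes a factor $2^{k+3}$ to $\ell_{p_B}/\ell_{s_k}$. The other observations contribute $\sum_i\zeta(Y_i)$ to its logarithm, where $\zeta=\log(p_B/s_k)$ on $\{0,1\}$ and $\zeta=0$ elsewhere. This function does not depend on $B$. From $\log x\ge1-1/x$,

$$E\zeta(Y_1)\ge\sum_{y\in\{0,1\}}\Big(p_B(y)-s_k(y)-\frac{(s_k(y)-p_B(y))^2}{p_B(y)}\Big)\ge-C_0(w_k+t_k^2).$$

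Also $E\zeta^2(Y_1)\le C_0(w_k+t_k^2)$. Here $C_0$ is an absolute constant.

Since $nt_k^2=\theta^2mk$, Chebyshev's inequality shows that, with probability at least $1/2-o(1)$,

$$\log\frac{\ell_{p_B}}{\ell_{s_k}}\ge\frac{\log2}{16}\,mk-C_0m-(C_0+1)\theta^2mk.$$

For small enough $\theta$ the right side tends to infinity. On this event $\hat p\ne s_k$, so $d(\hat p,s_k)\ge t_k/3$.

All the $o(1)$ terms are uniform in $S$, and (6.1) completes the proof. □

Two choices of $h$ are worth recording. For $h(u)=u^{2-1/\beta}\log(e/u)$ we have $v_n=n^{-\beta}$. The factor $(\log n)^{1/2}$ in Corollary 4 is therefore exact for every $\beta\in(0,1/2)$.

For $h(u)=u^{-\gamma}$, Theorems 4 and 5 show that the best rate of inner sieves, in the worst case over classes with an integrable envelope and metric entropy $O(u^{-\gamma})$, is of exact order

$$n^{-1/(2+\gamma)}(\log n)^{\gamma/(4+2\gamma)}.$$

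Letting $\gamma$ grow shows that, for sieves inside the model, the exponent $1/2$ of the logarithm in Theorem 6 of WS cannot be replaced by any smaller constant.
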